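# A polynomial warm-start speed-up over random walk delayed rejection for targets with separable jumps or roughness

Claude

*Autonomous unpublished manuscript*

**Abstract:** On smooth product targets, two-step delayed rejection improves on the random walk Metropolis algorithm by a constant factor. We show that, without smoothness, learning from poor candidates can change the order of the cost. We consider $d$-dimensional targets that satisfy a Poincaré inequality. The potential is a function with bounded Hessian plus a sum of univariate functions of bounded variation in an unknown orthonormal basis, all bounds being independent of $d$. We construct an exactly reversible algorithm that uses only density values. From a warm start, it reaches any fixed accuracy in total variation with $O(d^{3/2}\log^6 d)$ evaluations. Every reversible delayed rejection or multiple-try scheme with polynomially many random walk candidates needs $\Omega(d^2/\log^2 d)$ iterations on some target of this class. For rotated product targets with bounded $H$-Hölder perturbations, $0<H<1$, the same algorithm lowers the exponent from $1/H$ to $2-H$ when $H\ge 1/2$, and to $(1+H)/(2H)$ when $H\le 1/2$.

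**AMS subject classifications:** Primary 65C40; secondary 60J22.
**Keywords and phrases:** Random walk Metropolis, delayed rejection, discontinuous densities, tempered transitions, gradient-free sampling.

## 1. Learning from poor candidates

A Metropolis algorithm samples from a density $\pi$ on $\mathbb R^d$ by proposing a random perturbation of its current state and then accepting or rejecting it. It needs only values of $\pi$, so it remains available when gradients do not exist. The value computed at a rejected candidate is discarded. The delayed rejection strategy (Tierney and Mira (1999); Green and Mira (2001)) tries to use it, by generating further candidates within the same iteration.

Bédard, Douc and Moulines (2014) measured the benefit of this strategy on smooth product targets. They found that an independent second candidate is asymptotically useless, whereas an antithetic one doubles the speed of the limiting diffusion. The gain per evaluation is then about 15%, and the cost keeps the order $d$ found by Roberts, Gelman and Gilks (1997). They expected diminishing returns from further candidates. Pozza and Zanella (2024) later showed, for any target, that selecting among $m$ candidates drawn in advance multiplies the spectral gap by at most $m$.

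These results raise the question of whether candidates that would be rejected can be worth more than a constant factor. The question matters most for non-smooth targets, where there is no useful gradient and the Metropolis algorithm is especially slow. Its time scale is $d^2$ for densities that jump at the boundary of a hypercube (Neal, Roberts and Yuen (2012)). For potentials perturbed by a fractional Brownian path of index $H$, Vogrinc and Kendall (2021) obtain a nondegenerate acceptance rate with proposal variance of order $d^{-1/H}$. The usual remedies need more than density values. Componentwise updates need the coordinates in which the roughness separates, and the smoothed proposals of Plecháč and Simpson (2020) need a smooth approximation of the potential.

We give an exact algorithm that needs neither and still lowers the exponent. The table lists the exponents of $d$ proved below for the number of evaluations, up to logarithms, from a warm start and at fixed accuracy. The targets are positive, satisfy a Poincaré inequality, and have a separable non-smooth part; Section 2 gives the precise assumptions.

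| Non-smooth part | Random walk schemes, worst case (lower bound) | Algorithm 3 (upper bound) |
|---|---|---|
| Bounded variation, dependent components allowed | $2$ | $3/2$ |
| $H$-Hölder, product target, $1/2\le H<1$ | $1/H$ | $2-H$ |
| $H$-Hölder, product target, $0<H\le 1/2$ | $1/H$ | $(1+H)/(2H)$ |

We know of no earlier method that is proved to beat the random walk exponent on such targets using density values alone.

The algorithm is not a Tierney–Mira scheme. It proposes candidates so distant that the Metropolis rule would almost always reject them. It keeps them as replicas, each carrying a small share of the potential, and lets them steer the next candidates. One decision about the true state is made at the end of the iteration.

Several ingredients are known. Replicas tied to a centre appear in Baldassi et al. (2016) and in the split Gibbs sampler of Vono, Dobigeon and Chainais (2019). The final decision is a tempered transition (Neal (1996)). The outer loop is the proximal sampler (Lee, Shen and Tian (2021); Chen et al. (2022)). Guo, Tao and Chen (2025) and He et al. (2026) bound annealing errors by an action, and our Lemma 6 is a Hellinger version of that principle. Our contribution is the combination and its complexity. The key estimate is Lemma 9, which shows that the law of the centre varies slowly with the spread of the replicas, even across jumps.

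Section 2 states the assumptions and the lower bound (Theorem 1, proved in Appendix B). Section 3 presents the algorithm and the main result (Theorem 3, proved in Appendix C). Section 4 gives examples, and Section 5 discusses limitations. Appendix A collects general tools.

## 2. Random walk delayed rejection on non-smooth targets

We consider targets $\pi\propto e^{-U}$ with

$$U(x)=U_0(x)+\sum_{i=1}^d\phi_i\big((Ax)_i\big).\tag{1}$$

A sampler may evaluate $U$, but it is not given $A$, $U_0$ or the $\phi_i$. Matrix norms are operator norms, and $\|\cdot\|_{TV}$ is the supremum over events. The constant $K\ge1$ below does not depend on $d$.

(**A1**) The function $U_0$ is $C^2$ with $\|\nabla^2U_0\|\le K$, and $\|A\|,\|A^{-1}\|\le K$. Each $\phi_i$ has oscillation $\sup\phi_i-\inf\phi_i\le\beta$, where $\beta\le K$ and

$$(1-e^{-\beta})\,\|A\|^2\|A^{-1}\|^2\le 1-1/K.\tag{2}$$

Moreover, $\mathrm{Var}_\pi(h)\le K\pi(|\nabla h|^2)$ for smooth $h$.

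When $A$ is orthogonal, (2) holds for any $\beta$ once $K\ge e^\beta$. No convexity is assumed. We add one of the following two assumptions.

(**A2**) Each $\phi_i$ has total variation at most $K$. In this case we set $H=1/2$.

(**A3**) The matrix $A$ is orthogonal, $U_0$ is a sum of functions of the individual coordinates $(Ax)_i$, and $|\phi_i(t)-\phi_i(t')|\le K|t-t'|^H$ for some $H\in(0,1)$.

Our benchmark is the following family of methods.

**Algorithm 1** (Random walk scheme with $m$ candidates).

(a) Draw increments $(Z_1,\dots,Z_m)$ from a fixed joint law, independently of the current state $x$.

(b) Move to one of $x,x+Z_1,\dots,x+Z_m$, by any rule that makes the kernel $\pi$-reversible.

The family contains the Metropolis algorithm and both two-step random walk algorithms of Bédard, Douc and Moulines (2014). It also contains their extensions to more stages, and random walk multiple-try methods. The rule may stop early or evaluate $\pi$ at additional points.

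**Theorem 1.** *Let $\pi_1$ be a probability density on $\mathbb R$ such that, for some $c_0>0$ and $H\in(0,1)$,*

$$1-\int\sqrt{\pi_1(t)\pi_1(t+u)}\,dt\ \ge\ c_0\min(|u|^{2H},1),\qquad u\in\mathbb R.\tag{3}$$

*Let $d\ge2$. For every law of the increments there is an orthogonal matrix $A$ with the following property. For $\pi(x)=\prod_i\pi_1((Ax)_i)$ and any kernel $P$ as in Algorithm 1, some initial law $\mu_0\le2\pi$ satisfies*

$$\|\mu_0P^t-\pi\|_{TV}>\frac14\qquad\text{for all }t\le c\Big(\frac{d}{\log(md)}\Big)^{1/H}.$$

*Here $c>0$ depends only on $\pi_1$ and $H$. If each $Z_k$ is spherically symmetric, every orthogonal $A$ has this property.*

The proof, in Appendix B, uses a comparison of flows like that of Pozza and Zanella (2024). The theorem shows that polynomially many candidates drawn in advance cannot lower the exponent $1/H$.

## 3. The replica algorithm

We now let earlier density values determine where later candidates are drawn. Write $\gamma_s$ for the density of $\mathcal N(0,sI_d)$. A *configuration* $\omega=(y,x_1,\dots,x_n)$ consists of a centre $y$ and $n$ replicas, all in $\mathbb R^d$. Given a potential $V$ and a spread $s>0$, set

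$$p_s(\omega)=\prod_{j=1}^n e^{-V(x_j)/n}\gamma_s(x_j-y).\tag{4}$$

Jensen's inequality gives $\int p_s\le\int e^{-V}$. We denote the normalized density by $\Pi_s$.

**Algorithm 2** (One sweep $T_s$).

(a) For each $j$, repeat $R$ times: draw $x'\sim\mathcal N(y,sI_d)$ and replace $x_j$ by $x'$ with probability $1\wedge e^{-[V(x')-V(x_j)]/n}$.

(b) Draw a new centre $y\sim\mathcal N\big(n^{-1}\sum_jx_j,\ (s/n)I_d\big)$.

(c) Repeat (a).

Each step is $\Pi_s$-reversible and their order is palindromic, so $T_s$ is $\Pi_s$-reversible. One iteration of the full algorithm increases the spread through $s_1\le\dots\le s_N=\dots=s_{2N}$ and then decreases it again.

**Algorithm 3** (Replica algorithm). Let $x$ be the current state.

(a) Draw $a\sim\mathcal N(x,\tau I_d)$ and set $V(\cdot)=U(\cdot)+|\cdot-a|^2/(2\tau)$.

(b) Let $\omega_0$ have centre $x$ and independent $\mathcal N(x,s_1I_d)$ replicas. For $k=1,\dots,2N$, draw $\omega_k\sim T_{s_k}(\omega_{k-1},\cdot)$.

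(c) Set $\omega'_{2N}=\omega_{2N}$. For $k=2N,\dots,1$, draw $\omega'_{k-1}\sim T_{s_k}(\omega'_k,\cdot)$.

(d) Move to the centre of $\omega'_0$ with probability $1\wedge r(\boldsymbol\omega)/r(\boldsymbol\omega')$, and otherwise stay at $x$. Here

$$r(\boldsymbol\omega)=\prod_{k=1}^N\frac{p_{s_k}(\omega_{k-1})}{p_{s_{k-1}}(\omega_{k-1})},$$

with the conventions $s_0=0$ and $p_0(\omega)=e^{-V(y)}\prod_j\gamma_{s_1}(x_j-y)$.

An iteration uses at most $8NnR+n+2$ evaluations of $U$.

**Theorem 2.** *For every measurable $U:\mathbb R^d\to\mathbb R$ with $e^{-U}$ integrable, and every choice of the parameters, Algorithm 3 is reversible with respect to $\pi\propto e^{-U}$.*

*Proof.* If $x\sim\pi$, its law given $a$ is $\nu_a\propto e^{-V}$. Fix $a$. Let $\mathbb Q$ be the law of $(\boldsymbol\omega,\boldsymbol\omega')$ when $x\sim\nu_a$. Let $\mathbb Q^*$ be the law of two conditionally independent runs of step (c) from a common configuration with law $\Pi_{s_N}$.

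Applying detailed balance to each transition of $\boldsymbol\omega$ gives $d\mathbb Q/d\mathbb Q^*\propto1/r(\boldsymbol\omega)$. The law $\mathbb Q^*$ is invariant under exchange of the two paths. Step (d) is therefore the Metropolis rule for this exchange under $\mathbb Q$, which gives $\nu_a$-reversibility. Averaging over $a$ gives $\pi$-reversibility. ∎

We tune the algorithm with an accuracy parameter $\theta\in(0,1]$. Put $S=d^{\min(1/2,\,1-H)}$ and

$$\begin{gathered}\tau=\frac{1}{12K^6},\qquad n=\lceil\sqrt S\log d\rceil,\qquad R=\lceil\log^2d\rceil,\\ s_{\max}=\theta^{2/H}d^{-\max(1,\,1/(2H))},\qquad N=\Big\lceil\frac{n\log^2d}{s_{\max}}\Big\rceil.\end{gathered}\tag{5}$$

Let $s_1,\dots,s_N$ be the geometric sequence from $d^{-6/H}s_{\max}$ to $s_{\max}$. Define

$$\kappa(H)=\begin{cases}2-H,&1/2\le H<1,\\ (1+H)/(2H),&0<H\le1/2.\end{cases}$$

Then $\kappa(1/2)=3/2$, and $\kappa(H)<1/H$ for every $H\in(0,1)$.

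**Theorem 3.** *Assume (A1), and either (A2) or (A3). Let $P$ be the kernel of Algorithm 3, tuned as in (5). There are constants $C=C(K,H)$ and $d_0=d_0(K,H,\theta)$ such that, for $d\ge d_0$:*

*(i) an iteration uses at most $C\theta^{-2/H}d^{\kappa(H)}\log^6d$ evaluations of $U$;*

*(ii) in stationarity, step (d) accepts with probability at least $1-C\theta$;*

*(iii) for every initial law $\mu_0\le M\pi$ and every integer $t\ge0$,*

$$\|\mu_0P^t-\pi\|_{TV}\le\sqrt M\,(1+\tau/K)^{-t}+CMt\theta.$$

The proof is in Appendix C. Choosing $t$ of order $\log(2M/\epsilon)$ and $\theta$ of order $\epsilon/(Mt)$ gives the following consequence.

**Corollary 4.** *In the setting of Theorem 3, fix $K$, $H$, $M$ and $\epsilon\in(0,1)$. From any $\mu_0\le M\pi$, Algorithm 3 reaches total variation distance $\epsilon$ with $O(d^{\kappa(H)}\log^6d)$ evaluations as $d\to\infty$. Under (A1) and (A2), this is $O(d^{3/2}\log^6d)$.*

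**Remark 1.** The exponent $3/2$ has a simple informal explanation. About $d\sqrt s$ jumps lie within reach of a replica, so the potential of a candidate has variance of that order. Replicas therefore move freely when $n^2\approx d\sqrt s$. A sweep costs about $n$ evaluations and adds variance $s/n$ to each coordinate of the centre. One unit of diffusion time thus costs $n^2/s\approx d/\sqrt s$. At $s=d^{-2}$ this is the Metropolis cost $d^2$, and at $s=1/d$ it is $d^{3/2}$. The main work in the proof is to show that the spread can be raised to this level and lowered again, at the same cost, without spoiling the final acceptance probability.

## 4. Examples

The integral in (3) is continuous in $u$, is less than $1$ for $u\ne0$, and vanishes at infinity. It is therefore enough to check (3) for small $u$. Its left side equals $\frac12\int(\sqrt{\pi_1(t+u)}-\sqrt{\pi_1(t)})^2dt$.

In the first two examples, $\pi_1(t)\propto e^{-t^2/2-\phi(t)}$ with $\phi$ bounded. Rotated products of such a density satisfy (A1), by (F1) in Appendix A and tensorization.

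### 4.1. One jump per coordinate

Let $\phi(t)=\mathbb 1\{t>0\}$, so that (A2) holds. For small $u$, the integrand above is bounded below on an interval of length $|u|$. Hence (3) holds with $H=1/2$.

### 4.2. A potential that is rough at every scale

Let $\phi(t)=\sum_{k\ge0}2^{-kH}\cos(2^kt)$. This Weierstrass function is bounded and $H$-Hölder, so (A3) holds. For $t\in[0,2\pi]$ and $|u|\le1$,

$$\big|\sqrt{\pi_1(t+u)}-\sqrt{\pi_1(t)}\big|\ge c|\phi(t+u)-\phi(t)|-C|u|.$$

Parseval's identity, keeping only the term with $2^k|u|\in[1,2)$, gives

$$\int_0^{2\pi}|\phi(t+u)-\phi(t)|^2dt=4\pi\sum_k4^{-kH}\sin^2(2^{k-1}u)\ge c|u|^{2H}.$$

Since $H<1$, (3) follows.

**Corollary 5.** *On the rotated product targets of Sections 4.1 and 4.2, Algorithm 3 reaches total variation distance $1/4$ from every $\mu_0\le2\pi$ with $O(d^{\kappa(H)}\log^6d)$ evaluations. Any instance of Algorithm 1 with polynomially many spherically symmetric increments needs $\Omega((d/\log d)^{1/H})$ iterations to do the same.*

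### 4.3. Linear classification with label noise

Take a standard Gaussian prior and at most $d$ observations, whose covariate vectors are rows of a matrix $A$ with $\|A\|,\|A^{-1}\|\le K$. Suppose that the label $l_i$ is the sign of $(Ax)_i$, flipped with a fixed probability $q\in(0,1/2)$. The posterior has the form (1), with $\phi_i(t)=\beta\mathbb 1\{l_it\le0\}$ for the observed rows and $e^{-\beta}=q/(1-q)$.

Its components are in general dependent. If (2) holds, Lemma 7 and mollification give a Poincaré inequality with a constant independent of $d$. Corollary 4 then applies with exponent $3/2$.

## 5. Discussion

Bédard, Douc and Moulines (2014) attributed the failure of independent second candidates to their poor use of the available information. On non-smooth targets, that information can be worth a power of the dimension. This does not contradict the diminishing returns they anticipated for smooth targets and candidates along a fixed direction.

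The results have several limits.

- They concern warm starts, and the bound depends polynomially on $M$ and $1/\epsilon$, although the chain has no bias.
- The constants and logarithmic factors are large. We make no claim about performance in moderate dimension.
- The gain concerns samplers that do not know $A$. For a product target in a known basis, componentwise updates are preferable.
- The jumps must be finite, since dividing the potential by $n$ does not soften a hard wall. For uniform laws on convex bodies, Vempala (2026) proves a nearly quadratic worst-case lower bound on membership queries.

We do not know whether $3/2$ is the optimal exponent under (A1) and (A2) among all algorithms that use only density values.

## Appendix A: General results

We use four published facts. The first two are in Bakry, Gentil and Ledoux (2014, Chapter 4).

**(F1)** If $\nabla^2W\succeq\lambda I$ with $\lambda>0$ and $\chi$ has oscillation at most $\beta$, the law proportional to $e^{-W-\chi}$ has Poincaré constant at most $e^\beta/\lambda$.

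**(F2)** Under a Poincaré inequality, Lipschitz functions have exponential tails about their mean. The constants depend only on the Poincaré and Lipschitz constants.

**(F3)** (Chen, Dafnis and Paouris (2015).) Let $(\zeta_i)$ be a centred Gaussian vector with covariance $\Sigma\preceq p\,\mathrm{diag}\,\Sigma$. Then $\mathbb E\prod_if_i(\zeta_i)\le\prod_i(\mathbb Ef_i(\zeta_i)^p)^{1/p}$ for nonnegative $f_i$.

**(F4)** (Chen et al. (2022).) Let $P_*$ be the kernel that draws $a\sim\mathcal N(x,\tau I_d)$ and then draws the new state exactly from $\nu_a$. If $\pi$ has Poincaré constant at most $K$, then $\chi^2(\mu_0P_*^t\,|\,\pi)\le(1+\tau/K)^{-2t}\chi^2(\mu_0\,|\,\pi)$.

The first lemma compares an annealing path with its reverse. Let $\Pi_0,\dots,\Pi_N$ be positive probability densities on a Euclidean space, and put $\psi_k=\sqrt{\Pi_k}$. For $1\le k\le N$, let $T_k$ and $\bar T_k$ be $\Pi_k$-reversible kernels. Define two laws for $(\omega_0,\dots,\omega_N)$:

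- under $\mathbb P^\uparrow$, $\omega_0\sim\Pi_0$ and $\omega_k\sim T_k(\omega_{k-1},\cdot)$;
- under $\mathbb P^\downarrow$, $\omega_N\sim\Pi_N$ and $\omega_{k-1}\sim T_k(\omega_k,\cdot)$.

Put $\mathcal D_k(f)=\Pi_k(f^2)-\Pi_k((\bar T_kf)^2)$. Brackets denote the inner product of $L^2$ for Lebesgue measure.

**Lemma 6.** *Suppose that $\|\Pi_k\otimes T_k-\Pi_k\otimes\bar T_k\|_{TV}\le\eta$ for all $k$. Suppose also that, whenever $\Pi_k(f^2)\le1$,*

$$|\langle f\psi_k,\psi_k-\psi_{k-1}\rangle|\le\alpha_k\mathcal D_k(f)^{1/2}+\varepsilon_k.\tag{A.1}$$

*Then*

$$\|\mathbb P^\uparrow-\mathbb P^\downarrow\|_{TV}^2\le4\sum_{k=1}^N(\alpha_k^2+\varepsilon_k+\sqrt\eta).$$

*Proof.* By detailed balance,

$$\rho:=\frac{d\mathbb P^\downarrow}{d\mathbb P^\uparrow}=\prod_{k=1}^N\frac{\Pi_k(\omega_{k-1})}{\Pi_{k-1}(\omega_{k-1})}.$$

Let $\tilde T_k=T_k\wedge\bar T_k$. The measure $\Pi_k\otimes\tilde T_k$ is symmetric and has mass at least $1-\eta$. Define

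$$v_0=\psi_0,\qquad f_k=v_{k-1}/\psi_k,\qquad v_k=\psi_k\tilde T_kf_k,\qquad c_k=\langle v_k,\psi_k\rangle.$$

With $T_k$ in place of $\tilde T_k$, the function $v_k\psi_k$ would be the density of $\omega_k$ under $\mathbb P^\uparrow$, weighted by the square root of the first $k$ factors of $\rho$. Positivity therefore gives $0\le c_N\le\mathbb E^\uparrow\sqrt\rho$. Hence

$$\|\mathbb P^\uparrow-\mathbb P^\downarrow\|_{TV}^2\le1-c_N^2\le2(1-c_N).$$

Since $0\le\tilde T_kf_k\le\bar T_kf_k$, we have $\|v_k\|^2\le\|v_{k-1}\|^2-\mathcal D_k(f_k)$. Thus $\Pi_k(f_k^2)\le1$ and

$$\sum_k\mathcal D_k(f_k)\le1-\|v_N\|^2\le1-c_N^2\le2(1-c_N).$$

By symmetry, the Cauchy–Schwarz inequality and (A.1),

$$c_k=\Pi_k(f_k\,\tilde T_k1)\ge\langle v_{k-1},\psi_k\rangle-\sqrt\eta\ge c_{k-1}-\alpha_k^2-\tfrac14\mathcal D_k(f_k)-\varepsilon_k-\sqrt\eta.$$

Summing over $k$ gives $\frac12(1-c_N)\le\sum_k(\alpha_k^2+\varepsilon_k+\sqrt\eta)$. ∎

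The second lemma adapts Helffer's argument for spin systems (see Ledoux (2001)). Put $Q=(AA^\top)^{-1}$. Its eigenvalues lie in $[K^{-2},K^2]$, and (2) gives

$$Q-(1-e^{-\beta})\,\mathrm{diag}\,Q\succeq K^{-3}I.\tag{A.2}$$

**Lemma 7.** *Consider the law proportional to $\exp\{-W(w)-\sum_i\chi_i(w^i)\}$ for blocks $w^1,\dots,w^d\in\mathbb R^m$. Suppose that $W$ and the $\chi_i$ are smooth, that each $\chi_i$ has oscillation at most $\beta$, and that*

$$\|\nabla^2W-Q\otimes I_m\|\le\epsilon_0:=K^{-3}/6.$$

*Let $\mathbb E_i$ and $\mathrm{Var}_i$ denote conditioning on all blocks except $w^i$. Then, with $C$ depending only on $K$:*

*(i) $\mathrm{Var}(h)\le C\sum_i\mathbb E\,\mathrm{Var}_i(h)$ and $\mathrm{Var}_i(h)\le C\,\mathbb E_i|\nabla_ih|^2$. In particular, the Poincaré constant is bounded in terms of $K$.*

*(ii) For any scalar coordinate $t$, given all other scalar coordinates, the conditional density of $t$ and the conditional mean of $(\partial_tW)^2$ are at most $C$.*

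*(iii) $\mathbb E|w-w^*|^2\le Cmd$, where $w^*$ minimizes $W$.*

*Proof.* By (F1), the conditional law of block $i$ has spectral gap at least $\lambda_i=e^{-\beta}(Q_{ii}-\epsilon_0)$. This proves the second inequality of (i).

Let $L_i=\Delta_i-\nabla_i(W+\chi_i)\cdot\nabla_i$ and $L=\sum_iL_i$. For $u\in C_c^\infty$, the spectral gap gives $\mathbb E(L_iu)^2\ge\lambda_i\mathbb E|\nabla_iu|^2$. For $i\ne k$, two integrations by parts give

$$\mathbb E[L_iu\,L_ku]=\mathbb E\|\nabla_i\nabla_ku\|_{HS}^2+\mathbb E[\nabla_iu^\top(\nabla_i\nabla_kW)\nabla_ku].$$

Let $W^\circ$ be $\nabla^2W$ with its diagonal blocks set to zero. It is within $2\epsilon_0$ of $(Q-\mathrm{diag}\,Q)\otimes I_m$. By (A.2),

$$\mathbb E(Lu)^2\ge\sum_i\mathbb E(L_iu)^2+\mathbb E[\nabla u^\top W^\circ\nabla u]\ge(K^{-3}-3\epsilon_0)\,\mathbb E|\nabla u|^2.$$

Since $\|W^\circ\|\le C$, these two inequalities imply $\sum_i\mathbb E(L_iu)^2\le C\,\mathbb E(Lu)^2$. Consequently,

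$$\mathbb E[hLu]=\sum_i\mathbb E[(h-\mathbb E_ih)L_iu]\le C\Big(\sum_i\mathbb E\,\mathrm{Var}_i(h)\Big)^{1/2}\big(\mathbb E(Lu)^2\big)^{1/2}.$$

The operator $L$ is essentially self-adjoint on $C_c^\infty$ and its kernel consists of the constants (Bakry, Gentil and Ledoux (2014, Section 3.2)). The functions $Lu$ are therefore dense among centred square-integrable functions. This proves (i).

In (ii), the conditional density is at most $e^\beta q$, where $q\propto e^{-W}$ along the line. Since $\partial_t^2W$ lies between two positive constants, $q\le C$ and $q((\partial_tW)^2)=q(\partial_t^2W)\le C$. Finally, strong convexity gives $|w-w^*|\le C|\nabla W(w)|$, so (iii) follows from (ii). ∎

## Appendix B: Proof of Theorem 1

Let $q$ be the sum of the laws of $Z_1,-Z_1,\dots,Z_m,-Z_m$. It has mass $2m$, and the measure $\Lambda(dx,dx')=dx\,q(dx'-x)$ is symmetric.

Off the diagonal, $\pi\otimes P\le\pi(x)\Lambda$. Reversibility gives the same bound with $\pi(x')$, and hence with $\sqrt{\pi(x)\pi(x')}$. For a stationary chain and $r\le1$, (3) then yields

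$$\mathbb P\big(|X_1-X_0|>r\sqrt d\big)\le\int_{|z|>r\sqrt d}\exp\Big\{-c_0\sum_i\min(|(Az)_i|^{2H},1)\Big\}\,q(dz).\tag{B.1}$$

If $A$ is Haar distributed, $Az$ has the law of $|z|\xi/|\xi|$ with $\xi$ standard Gaussian. With probability at least $1-2e^{-cd}$, we have $|\xi|\le2\sqrt d$ and at least half of the $|\xi_i|$ exceed $1/2$. The average over $A$ of the right side of (B.1) is thus at most $6m\exp(-cdr^{2H})$.

Choose $r^{2H}=C\log(md)/d$, with $C$ so large that this bound is at most $r^2$. If this makes $r>1$, then for small $c$ the theorem concerns only $t=0$, which the last display below also covers. Fix $A$ for which the right side of (B.1) is at most $r^2$. This choice does not depend on the selection rule. For spherically symmetric increments, the right side does not depend on $A$.

Take a Lipschitz function $g$ with $|g|\le1$, $\pi_1(g)=0$ and $\pi_1(g^2)\ge3/4$. A steep, suitably centred ramp from $-1$ to $1$ will do. Put $g_i(x)=g((Ax)_i)$. Splitting according to the event in (B.1) gives

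$$\frac1d\sum_i\mathbb E\,(g_i(X_1)-g_i(X_0))^2\le Cr^2.$$

Choose an index $i$ whose term is at most this average, and let $\mu_0=(1+g_i)\pi$. Since $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$, the spectral theorem gives

$$2\|\mu_0P^t-\pi\|_{TV}\ge\mu_0P^t(g_i)=\pi(g_iP^tg_i)\ge\tfrac34-Ctr^2.$$

This exceeds $1/2$ for $t\le cr^{-2}$. ∎

## Appendix C: Proof of Theorem 3

Part (i) follows from (5). From now on, $c$ and $C$ depend only on $K$ and $H$, and $d$ is large enough. We first study an iteration with $a$ fixed. Write $\nu=\nu_a$, and let $P_a$ be the kernel of steps (b)–(d).

**Proposition 8.** *Uniformly in $a$, the rejection probability of step (d) under $\nu$ is at most $C\theta$. Moreover, for $|f|,|g|\le1$,*

$$|\nu(gP_af)-\nu(g)\nu(f)|\le C\theta.$$

### C.1. Preliminaries

It suffices to prove Proposition 8 when $U_0$ and the $\phi_i$ are smooth and the $\phi_i$ have bounded derivatives. Indeed, mollification preserves every assumption except possibly the Poincaré inequality for $\pi$, which the proposition does not use. Under mollification, $V$ converges almost everywhere and $\nu$ converges in total variation.

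Given $x$ and all the Gaussian draws, each of the finitely many accept/reject sequences determines the points visited. Almost surely, none of these points lies in the exceptional null set. The probability of each sequence is a continuous function of the values of $V$ at these points. Both conclusions therefore pass to the limit.

Let $V_0=U_0+|\cdot-a|^2/(2\tau)$. It satisfies $cI\preceq\nabla^2V_0\preceq CI$; let $y^*$ be its minimizer. Fix $0<s\le s_{\max}$, so that $s\le1/d$ and $ds^H\le S$. Introduce the coordinates

$$w_0=Ay/\sqrt\tau,\qquad w_j=A(x_j-y)/\sqrt s\quad(1\le j\le n),$$

and the blocks $w^i=(w_{0i},\dots,w_{ni})$. Then $\Pi_s$ has the form in Lemma 7, with

$$W=\frac1n\sum_jV_0(x_j)+G,\qquad G=\frac1{2s}\sum_j|x_j-y|^2,\qquad \chi_i=\frac1n\sum_j\phi_i(\sqrt\tau\,w_{0i}+\sqrt s\,w_{ji}).$$

The Hessian form of $W$ at $(e_0,\dots,e_n)$ is

$$\frac1n\sum_{j=1}^n(e_0+\sqrt{s/\tau}\,e_j)^\top(Q+\tau E_j)(e_0+\sqrt{s/\tau}\,e_j)+\sum_{j=1}^ne_j^\top Qe_j,$$

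where $E_j=A^{-\top}\nabla^2U_0(x_j)A^{-1}$ has norm at most $K^3$. Thus $\|\nabla^2W-Q\otimes I_{n+1}\|\le K^3\tau+C\sqrt s\le\epsilon_0$, and Lemma 7 applies.

With $m=1$, the lemma also applies to $\nu$ in the coordinates $Ax/\sqrt\tau$. Given $y$, the replicas are independent with law $\nu_{s,y}\propto e^{-V/n}\gamma_s(\cdot-y)$, and the lemma applies to this law in the coordinates $w_j$. In particular,

$$\mathrm{Cov}(x_j\mid y)\preceq CsI\quad\text{for every }y.\tag{C.1}$$

Below, expectations and $L^p$ norms refer to $\Pi_s$ unless stated otherwise, and $\|\cdot\|$ is the $L^2$ norm. Let $\mu_s$ be the law of the centre. Put $\bar G=G-\mathbb EG$ and $B^2=n^{-1}\sum_j|x_j-y|^2$.

The function $W$ is minimized when the centre and all replicas equal $y^*$, and $\sqrt G$ is $C$-Lipschitz in $w$. Lemma 7(iii) and (F2) therefore give

$$\mathbb E|y-y^*|^2\le Cnd,\qquad\mathbb EB^2\le Cds,\qquad\|\bar G\|_4\le C\sqrt{nd}.\tag{C.2}$$

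### C.2. Dependence of the centre on the spread

**Lemma 9.** *For every smooth $h$ with $h,\nabla h\in L^2(\mu_s)$,*

$$|\mathbb E[h(y)\bar G]|\le C\sqrt{ds}\,\|\nabla h\|+C\sqrt d\,s^H\|h\|.$$

*Proof.* By a cut-off argument, we may take $h$ constant outside a compact set. We may also take it centred. Differentiating (4) shows that $\mathbb E[h\bar G]=s\,\partial_s\mu_s(h)$.

*Case (A2).* We compute the same derivative in the coordinates $w$, in which neither $y$ nor $G$ depends on $s$. This gives

$$s\,\partial_s\mu_s(h)=-\mathbb E\Big[h\Big(\Phi+\sum_ig_i\Big)\Big],$$

where

$$\Phi=\frac1{2n}\sum_j(x_j-y)\cdot\nabla V_0(x_j),\qquad g_i=\frac{\sqrt s}{2n}\sum_jw_{ji}\,\phi_i'(\sqrt\tau\,w_{0i}+\sqrt s\,w_{ji}).$$

For the smooth term,

$$|\nabla_{w_0}\Phi|\le CB,\qquad|\nabla_{w_j}\Phi|\le\frac{C\sqrt s}{n}\big(|y-y^*|+|x_j-y|\big).$$

The Poincaré inequality and (C.2) give $\mathrm{Var}(\Phi)\le Cds$.

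Bounded variation does not control $g_i$ in $L^2$, but it does control an antiderivative. Define

$$J_i=e^{\chi_i}\int_{-\infty}^{w_{0i}}e^{-\chi_i}g_i,$$

where the integral is in the variable $w_{0i}$, with the others fixed. Then $J_i$ depends only on block $i$. Since $\int|\phi_i'|\le K$,

$$|J_i|\le b_i:=\frac{C\sqrt s}{n}\sum_{j=1}^n|w_{ji}|,\qquad\sum_ib_i^2\le CB^2.$$

Write $\partial_i$ for $\partial/\partial w_{0i}$. As $e^{-\chi_i}g_i=\partial_i(e^{-\chi_i}J_i)$, integration by parts gives

$$\mathbb E\Big[h\sum_ig_i\Big]=-\mathbb E\sum_iJ_i\,\partial_ih+\mathbb E[hY],\qquad Y=\sum_iJ_i\,\partial_iW.$$

The first term is at most $C\sqrt{ds}\,\|\nabla h\|$ in absolute value.

For $i\ne k$, the function $J_i$ does not depend on block $k$. Lemma 7(i) therefore gives

$$\mathrm{Var}(Y)\le C\sum_k\mathbb E(J_k\,\partial_kW)^2+C\sum_k\mathbb E\Big|\sum_{i\ne k}J_i\,\nabla_k\partial_iW\Big|^2.$$

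No derivative of any $J_i$ appears here. Since $b_k$ does not depend on $w_{0k}$, Lemma 7(ii) bounds the first sum by $C\,\mathbb E\sum_kb_k^2$. The second sum is $\mathbb E|W^\circ J|^2$, where $J$ has entries $J_i$ in the coordinates $w_{0i}$ and zeros elsewhere. It obeys the same bound. Hence $\mathrm{Var}(Y)\le Cds$.

The Cauchy–Schwarz and Poincaré inequalities now give $|\mathbb E[h\bar G]|\le C\sqrt{ds}\,\|\nabla h\|$.

*Case (A3).* After a rotation, $A=I$ and $\mu_s$ is a product measure. We have $\mu_s\propto e^\ell$ with $\ell=n\log(e^{-V/n}*\gamma_s)$. The heat equation gives $\partial_s\ell=\frac12\Delta\ell+\frac1{2n}|\nabla\ell|^2$. With $\Gamma=\sqrt s\,\nabla\ell$, integration by parts yields

$$s\,\partial_s\mu_s(h)=-\frac{\sqrt s}2\,\mathbb E[\nabla h\cdot\Gamma]-\frac{n-1}{2n}\,\mathbb E\big[h\,|\Gamma|^2\big].\tag{C.3}$$

The coordinate $\Gamma_i=n\,\mathbb E[w_{1i}\mid y]$ depends only on $y_i$. Write $V_0(x)=\sum_iV_{0,i}(x_i)$. The conditional density of $w_{1i}$ is proportional to $q(t)\exp\{-\phi_i(y_i+\sqrt s\,t)/n\}$, where

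$$q(t)\propto\exp\{-t^2/2-V_{0,i}(y_i+\sqrt s\,t)/n\}.$$

The law $q$ has variance at most $1$. Its mean $m_0$ equals $-(\sqrt s/n)\,q\big(V_{0,i}'(y_i+\sqrt s\,\cdot)\big)$, so

$$|m_0|\le\frac{C\sqrt s}n\big(|y_i-y_i^*|+\sqrt s\,(1+|m_0|)\big).$$

For large $d$, the term in $|m_0|$ on the right is absorbed on the left. By the Cauchy–Schwarz inequality and Hölder continuity, the factor involving $\phi_i$ changes the mean by at most $Cs^{H/2}/n$. It follows that

$$|\Gamma_i|\le Cs^{H/2}(1+|y_i-y_i^*|).$$

Strong convexity gives $|y_i-y_i^*|\le C|\partial_iW|+CB$. By Lemma 7(ii) and (C.2), $y_i-y_i^*$ has bounded second moment. By (F2), it also has bounded fourth moment. Independence now gives $\mathbb E|\Gamma|^2\le Cd$ and $\mathrm{Var}(|\Gamma|^2)\le Cds^{2H}$. Substituting these bounds in (C.3) finishes the proof. ∎

### C.3. The ideal sweep and the actual sweep

Let $\bar T_s$ be the sweep in which steps (a) and (c) draw the replicas exactly from $\nu_{s,y}$. Put $\mathcal D_s(f)=\|f\|^2-\|\bar T_sf\|^2$.

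**Lemma 10.** *For $f\in L^2(\Pi_s)$,*

$$|\mathbb E[f\bar G]|\le C\sqrt{nd}\,\mathcal D_s(f)^{1/2}+C\sqrt d\,s^H\|f\|.$$

*If $\mathbb Ef=0$, then $\|\bar T_sf\|\le e^{-cs/n}\|f\|$.*

*Proof.* Set $f_1=\mathbb E[f\mid y]$, $f_2=\mathbb E[f_1\mid x_1,\dots,x_n]$ and $h=\mathbb E[f_2\mid y]=\bar T_sf$. By Pythagoras' theorem,

$$\mathcal D_s(f)=\|f-f_1\|^2+\|f_1-f_2\|^2+\|f_2-h\|^2.$$

The conditional laws of the replicas form an exponential family in $y$. Hence $h$ is smooth and $\nabla h=s^{-1}\mathrm{Cov}(f_2,\sum_jx_j\mid y)$. By conditional independence and (C.1), $|\nabla h|^2\le C(n/s)\mathrm{Var}(f_2\mid y)$. Thus

$$\|f-h\|^2\le3\mathcal D_s(f),\qquad\|\nabla h\|^2\le C(n/s)\,\mathcal D_s(f).$$

For the first claim, bound $\mathbb E[(f-h)\bar G]$ by (C.2) and $\mathbb E[h\bar G]$ by Lemma 9. For the second, the Poincaré inequality gives $\|h\|^2\le C(n/s)(\|f\|^2-\|h\|^2)$, which rearranges to the stated bound. ∎

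**Lemma 11.** $\|\Pi_s\otimes T_s-\Pi_s\otimes\bar T_s\|_{TV}\le\eta:=Ce^{-c\log^2d}$.

*Proof.* Let $\xi$ be standard Gaussian, and put $\varsigma_i(t)=\mathrm{Var}_\xi\,\phi_i(t+\sqrt s\,(A\xi)_i)$. Call a centre $y$ *good* if

$$|y-y^*|^2\le dS\qquad\text{and}\qquad\sum_i\varsigma_i((Ay)_i)\le C_1S,$$

where $C_1$ is a large constant.

*Most centres are good.* Since $n=o(S)$, (C.2) and (F2) show that the first condition fails with probability at most $Ce^{-c\sqrt d}$. Under (A3), the second always holds because $\varsigma_i\le Cs^H$.

Under (A2), we have $\varsigma_i\le K^2$ and $\int\varsigma_i\le C\sqrt s$, because $\int|\phi_i(t+u)-\phi_i(t)|dt\le K|u|$. Integrating one coordinate $w_{0i}$ at a time, with the density bound of Lemma 7(ii), gives

$$\mathbb E\exp\sum_i\varsigma_i((Ay)_i)\le(1+C\sqrt s)^d\le e^{CS}.$$

The second condition thus fails with probability at most $e^{-S}$.

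*The potential concentrates around a good centre.* Fix a good $y$ and put

$$F=V(y+\sqrt s\,\xi)-V_0(y)-\sum_i\mathbb E_\xi\,\phi_i\big((Ay)_i+\sqrt s\,(A\xi)_i\big).$$

This is the sum of three terms:

- a linear function of $\xi$ with variance $s|\nabla V_0(y)|^2\le CS$;
- a Taylor remainder bounded by $C|\xi|^2/d$;
- a sum of bounded centred functions of the $(A\xi)_i$, whose variances add up to at most $C_1S$.

We apply (F3) to the third term with $p=K^4$. For a bounded centred variable $X$ and bounded $\lambda$, we have $\log\mathbb Ee^{\lambda X}\le C\lambda^2\mathbb EX^2$. Hölder's inequality for the three terms then gives

$$\mathbb E_\xi e^{\lambda F}\le Ce^{C\lambda^2S},\qquad|\lambda|\le1.$$

Taking $\lambda=\pm cn/S$ gives $\mathbb P_\xi(|F|>n)\le Ce^{-c\log^2d}$. Taking $\lambda=-2/n$ and $\lambda=1/n$ gives $\mathbb E_\xi e^{-2F/n}\le C$ and $\mathbb E_\xi e^{-F/n}\ge c$. The law $\nu_{s,y}$ is the candidate law reweighted by $e^{-F/n}$. By the Cauchy–Schwarz inequality, we also have $\nu_{s,y}(|F|>n)\le Ce^{-c\log^2d}$.

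*A replica forgets its starting point.* Start two copies of the replica update from independent draws of $\nu_{s,y}$. Use the same candidates and uniform variables for both. While both copies lie in $\{|F|\le n\}$, they coalesce at each step with probability at least $e^{-2}/2$. They therefore differ after $R$ steps with probability at most

$$(1-e^{-2}/2)^R+2R\,\nu_{s,y}(|F|>n)\le Ce^{-c\log^2d}.$$

The final state of the second copy has law $\nu_{s,y}$ and is independent of the initial state of the first. A union bound over the $n$ replicas and the two updating steps, each of which starts in stationarity, proves the lemma. ∎

### C.4. Proof of Proposition 8

We apply Lemma 6 to the normalized densities $p_{s_0},\dots,p_{s_N}$ and the kernels $T_{s_k}$, $\bar T_{s_k}$.

For $k=1$, take $\alpha_1=0$ and let $\varepsilon_1$ be the $L^2$ distance between $\psi_1$ and $\psi_0$. Its square is at most the relative entropy of $\Pi_0$ with respect to $\Pi_{s_1}$. Since $\int p_{s_1}\le\int p_0$,

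$$\varepsilon_1^2\le\mathbb E\big[V(y+\sqrt{s_1}\,\xi)-V(y)\big]\le Cd\,s_1^{H/2}\le Cd^{-2},\qquad y\sim\nu.$$

Here the smooth part contributes at most $Cds_1$. Under (A3), the remaining part is bounded by Hölder continuity. Under (A2), it is at most $Cd\sqrt{s_1}$, by bounded variation and the density bound of Lemma 7(ii).

For $k\ge2$, let $\delta=\log(s_k/s_{k-1})\le C(\log d)/N$. Put $\psi=\sqrt{\Pi_s}$, and let dots denote derivatives in $\log s$ at a fixed configuration. Then

$$\dot\psi=\tfrac12\bar G\,\psi,\qquad\ddot\psi=\big(\tfrac14\bar G^2-\tfrac12\bar G-\tfrac12\mathrm{Var}(G)\big)\psi.$$

By (C.2), the Lebesgue $L^2$ norm of $\ddot\psi$ is at most $Cnd$. Taylor's formula and Lemma 10 give (A.1) with

$$\alpha_k=C\delta\sqrt{nd},\qquad\varepsilon_k=C\delta^2nd+C\delta\sqrt d\,s_k^H.$$

The tuning (5) gives

$$N\delta^2nd\le Cd\,s_{\max}\le C\theta^2,\qquad\sum_{k\le N}\delta\sqrt d\,s_k^H\le C\sqrt d\,s_{\max}^H\le C\theta^2.$$

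Moreover, $\varepsilon_1+N\sqrt\eta\to0$, because $N$ grows polynomially in $d$. For $d\ge d_0$, Lemma 6 therefore yields

$$\|\mathbb P^\uparrow-\mathbb P^\downarrow\|_{TV}\le C\theta.\tag{C.4}$$

Recall $\mathbb Q$ and $\mathbb Q^*$ from the proof of Theorem 2. They extend $\mathbb P^\uparrow$ and $\mathbb P^\downarrow$ by the same transitions, so $\|\mathbb Q-\mathbb Q^*\|_{TV}\le C\theta$. The rejection probability is the total variation distance between $\mathbb Q$ and its image under exchange of the paths. Since $\mathbb Q^*$ is invariant under this exchange, the rejection probability is at most $C\theta$.

Let $y$ and $y'$ be the centres of $\omega_0$ and $\omega_0'$. It follows that $\nu(gP_af)$ is within $C\theta$ of

$$\mathbb E_{\mathbb Q^*}[g(y)f(y')]=\Pi_{s_N}\big(\tilde g\;T_{s_N}^{2N}\tilde f\big),$$

where $\tilde f=\mathbb E^\downarrow[f(y)\mid\omega_N]$ and $\tilde g$ is defined likewise. Both functions are bounded by $1$.

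By Lemma 11, replacing $T_{s_N}$ by $\bar T_{s_N}$ changes the right side by at most $4N\eta$. By Lemma 10, the result is within $e^{-cNs_N/n}\le e^{-c\log^2d}$ of $\Pi_{s_N}(\tilde g)\,\Pi_{s_N}(\tilde f)$. By (C.4), these two factors are within $C\theta$ of $\nu(g)$ and $\nu(f)$. This proves the proposition. ∎

### C.5. Conclusion

Averaging the rejection bound of Proposition 8 over $a$ proves part (ii).

For part (iii), take $g=\mathrm{sign}(P_af-\nu_a(f))$ in Proposition 8 and average over $a$. This gives $\pi(|Pf-P_*f|)\le C\theta$ for $|f|\le1$. By Theorem 2, $\mu_0P^l\le M\pi$ for every $l$. The identity

$$P^t-P_*^t=\sum_{l=0}^{t-1}P^l(P-P_*)P_*^{t-1-l}$$

then gives $\|\mu_0P^t-\mu_0P_*^t\|_{TV}\le CMt\theta$. Finally, $\chi^2(\mu_0\,|\,\pi)\le M$, so (F4) gives $\|\mu_0P_*^t-\pi\|_{TV}\le\sqrt M(1+\tau/K)^{-t}$. ∎
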